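# Nonanticipative duals that approximate the mixing closure of chance-constrained stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a sequence of Lagrangian duals for chance-constrained stochastic programs with $N$ scenarios and compact scenario sets. Each is at least as strong as the quantile-based dual of Ahmed, Luedtke, Song and Xie, and each is evaluated by single-scenario subproblems and one knapsack problem. For equally likely scenarios, a dual with $N^{O(\log(1/\delta))}$ subproblems implies every valid inequality of the cardinality-constrained mixing set of every direction, up to $\delta$ times the spread of that set's right-hand sides. At a fixed risk level, the order of this exponent is optimal among schemes that copy the decision vector independently of the scenario sets. For arbitrary probabilities, $N^{O(\log N\log(1/\delta))}$ subproblems match the bound given by all star inequalities when the risk budget is increased by $\delta$. For convex problems with equally likely scenarios, the duals converge, in terms of constraint violation, at a rate independent of the dimension and of $N$.

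**Mathematics Subject Classification** 90C11 · 90C15 · 90C57

## 1 Introduction

This paper concerns chance-constrained stochastic programs (CCSPs) with scenario set $\mathcal N=\{1,\dots,N\}$, written as

$$v^*=\min\{c^\top x:\ x\in S,\ z\in Z,\ x\in X^i\text{ whenever }z_i=1\},\tag{1}$$

where

$$Z=\Big\{z\in\{0,1\}^N:\ \sum_{i\in\mathcal N}p_iz_i\ge1-\epsilon\Big\}.$$

The standing assumptions are: (i) $N\ge2$, and the probabilities $p_i>0$ and the risk level $\epsilon\in(0,1)$ are rational; (ii) the sets $X^i\subseteq S\subseteq\mathbb R^n$ are nonempty and compact, and may include integrality restrictions; (iii) problem (1) is feasible. We call (1) *equiprobable* if $p_i=1/N$ for all $i$ and $k=\lfloor\epsilon N\rfloor\ge1$. We write $[j]=\{1,\dots,j\}$ and $a_+=\max\{a,0\}$.

Two lines of work bound $v^*$ by optimizing over one scenario at a time. The first is duality. Ahmed, Luedtke, Song and Xie [3] relax nonanticipativity constraints and keep the knapsack constraint. Their stronger bound, $v_2^{LD}$, dominates the quantile bound and, under Slater's condition, the big-M relaxation. Later decomposable duals close the gap entirely, using exponentially many monomial constraints in the binary case [11] or infinite-dimensional nonlinear multipliers [24].

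The second line is polyhedral. Luedtke [19] attaches a mixing set to each direction $\alpha\in\mathbb R^n$. This makes available the star inequalities [6,15,20] and the stronger families that use the knapsack constraint [1,12,18,25]. The known compact formulations treat one given direction at a time. Finding a useful direction is difficult: Xie and Ahmed [23] show that separation is NP-hard already for quantile cuts, the star inequalities that do not involve $z$.

We define dual bounds $v^{(1)}\le v^{(2)}\le\dots\le v^*$ that improve on [3] and approximate the mixing inequalities of all directions at once. The dual of order $t$ has $N^{O(t)}$ single-scenario subproblems in the equiprobable case and $N^{O(t\log N)}$ in general. Put $\delta_t=(3/4)^{t-2}$.

- We always have $v^{(1)}\ge v_2^{LD}$ (Theorem 1).
- For $t\ge2$, every point of the associated relaxation satisfies all star inequalities of all directions once each $z_i$ is replaced by $(z_i-\delta_t)_+$ (Theorem 2).
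- In the equiprobable case with $t\ge2$, it satisfies *every* valid inequality of *every* cardinality-constrained mixing set, up to $\delta_t$ times the spread of the right-hand sides (Theorem 3). This is the main result.
- In the equiprobable case, it is the exact mean of pairs $(\hat x,\hat z)$ with $\hat z\in Z$ whose largest violation of the enforced sets $\operatorname{conv}X^i$ averages at most $2R/\sqrt t$, where $R$ is the radius of $S$ (Theorem 4).
- For fixed $\epsilon$ and $\delta$ and large $N$, any scheme of copies chosen independently of the sets $X^i$ needs $N^{\Omega(\log(1/\delta))}$ copies to imply the star inequalities up to $\delta$ (Theorem 5).

The construction applies the conditioning of Sherali and Adams [22] along the paths of a shallow monotone circuit for $Z$. The use of such circuits in relaxations is due to Bazzi et al. [8] and to Fiorini, Huynh and Weltge [13], who treat 0/1 covering problems through the game of Karchmer and Wigderson [16]. Proposition 2, which supplies the constant term of a star inequality, is their argument and is not claimed as new. Sorting networks were used in extended formulations by Goemans [14]. The new steps are Propositions 3–5, which supply the terms in $z$ and their interaction with the cardinality constraint.

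Section 2 recalls the existing bounds and Sect. 3 defines the new ones. Section 4 compares them. Section 5 gives primal formulations and the lower bound on their size, and Sect. 6 concludes.

## 2 Basic lower bounds

Put $X^0=S$. For $y\in\mathbb R\cup\{\infty\}$ and $0\le i\le N$, let

$$X^i(y)=\{x\in X^i:c^\top x\le y\},\qquad C^i(y)=\operatorname{conv}X^i(y).$$

### 2.1 Quantile-based dual

Let $\mathcal R(y)$ consist of all $(x^1,\dots,x^N,z)$ with $z\in Z$, $x^i\in X^0(y)$ for all $i$, and $x^i\in X^i(y)$ whenever $z_i=1$. By [3, Proposition 2 and (22)], $v_2^{LD}$ is the least $y$ for which $\operatorname{conv}\mathcal R(y)$ has a point with $x^1=\dots=x^N$.

Consequently $v_2^{LD}\le y$ whenever some $(x,z)$ satisfies

$$z\in\operatorname{conv}Z,\qquad x\in z_iC^i(y)+(1-z_i)C^0(y)\quad\forall i\in\mathcal N,\tag{2}$$

where terms of weight zero are omitted. To see this, draw $\hat z\in Z$ with mean $z$. Then draw $\hat x^i$ from $X^i(y)$ if $\hat z_i=1$ and from $X^0(y)$ otherwise, with the conditional means supplied by (2). Every $\hat x^i$ has mean $x$.

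### 2.2 Mixing closures

For $\alpha\in\mathbb R^n$, let $h_i=h_i(\alpha)=\min\{\alpha^\top x:x\in X^i\}$. When a direction is fixed, we number the scenarios so that $h_1\ge\dots\ge h_N$, and let $k$ be the largest integer with $p_1+\dots+p_k\le\epsilon$. In the equiprobable case this agrees with $k=\lfloor\epsilon N\rfloor$.

If $(x,z)$ is feasible for (1), then $(\alpha^\top x,z)$ belongs to the *mixing set*

$$M(\alpha)=\{(s,z)\in\mathbb R\times Z:\ s\ge h_i\text{ whenever }z_i=1\}.$$

It therefore satisfies the *star inequalities*

$$\alpha^\top x\ge h_{k+1}+\sum_{l=1}^r(h_{j_l}-h_{j_{l+1}})z_{j_l},\qquad r\ge0,\quad j_1<\dots<j_r<j_{r+1}=k+1.\tag{3}$$

The case $r=0$ is the quantile cut. Imposing these conditions in every direction gives two benchmarks:

$$v^{ST}(\epsilon')=\min\Big\{c^\top x:\ z\in[0,1]^N,\ \sum_ip_iz_i\ge1-\epsilon',\ (3)\text{ holds for all }\alpha\Big\},$$

$$v^{MX}=\min\{c^\top x:\ (\alpha^\top x,z)\in\operatorname{conv}M(\alpha)\text{ for all }\alpha\}.$$

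In $v^{ST}(\epsilon')$ the inequalities (3) remain those of the risk level $\epsilon$. We have $v^{ST}(\epsilon)\le v^{MX}\le v^*$. No linear program made of valid inequalities of individual mixing sets gives a bound above $v^{MX}$.

## 3 Lagrangian dual bounds

The duals of [3] copy $x$ once per scenario. We copy it once per local state of a circuit that recognizes $Z$.

### 3.1 Circuits and patterns

A *circuit* is an acyclic digraph on a node set $V$. Its sources are the inputs $1,\dots,N$, and every other node is an AND or an OR gate with two predecessors. Let $\operatorname{val}(z)\in\{0,1\}^V$ list the node values on input $z$. We fix a circuit of depth $d$ and a set $O\subseteq V$ such that $z\in Z$ if and only if $\operatorname{val}(z)$ equals 1 on $O$. Two known results provide it.

- *Equiprobable case.* There are sorting networks of depth $O(\log N)$, constructible in polynomial time [5], and we always use one in this case. A comparator is an AND gate and an OR gate with the same two predecessors. Each node feeds at most one comparator, and the $N$ nodes that feed none are the *terminals*. We let $O$ be the $N-k$ terminals that receive the largest values.
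- *General case.* Every threshold function with positive integer weights has a circuit of depth $O(\log^2N)$ [9]; see [8, Theorem 2]. We let $O$ consist of its output.

A *route* consists of the nodes of a directed path that starts at an input, together with their predecessors. A *pattern* $\sigma$ assigns values in $\{0,1\}$ to some of the nodes. We write $[v\to b]$ for the pattern that assigns only the value $b$ to $v$. A pattern

- has *order* $t$ if its nodes lie in a union of at most $2t$ routes;
- is *void* if it assigns 0 to a node of $O$, or assigns values to a gate and its predecessors that contradict the gate;
- *enforces* $i\in\mathcal N$ if it assigns 1 to input $i$. Every pattern also enforces the index 0.

There are at most $|V|2^d$ routes, each with at most $2d+1$ nodes. Hence there are at most $(3|V|18^d)^{2t}$ patterns of order $t$. This is $N^{O(t)}$ in the equiprobable case and $N^{O(t\log N)}$ in general.

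### 3.2 Pattern-based dual

Fix $t\ge1$. For every pair $e=(\sigma,i)$, where $\sigma$ has order $t$ and enforces $i$, introduce a copy $\xi^e=(\mu^e,u^e)\in\mathbb R\times\mathbb R^n$ with domain

$$\Xi^e(y)=\begin{cases}\{0\}&\text{if }\sigma\text{ is void},\\ \{0\}\cup(\{1\}\times X^i(y))&\text{otherwise.}\end{cases}$$

The nonanticipativity constraints are

$$\xi^{\sigma,i}=\xi^{\sigma,0},\tag{4a}$$

$$\xi^{\sigma,0}=\xi^{\sigma\cup[v\to0],0}+\xi^{\sigma\cup[v\to1],0},\tag{4b}$$

$$\mu^{\emptyset,0}=1,\qquad\mu^{[i\to1],0}=z_i\quad\forall i\in\mathcal N.\tag{4c}$$

Constraint (4b) is imposed whenever $\sigma$ does not assign $v$ and the two extensions have order $t$. Write (4) as $\sum_eH_e\xi^e+H_0z=f_0$, and define

$$\mathcal L_t(\lambda,y)=\sum_e\min_{\xi\in\Xi^e(y)}\lambda^\top H_e\xi+\min_{z\in Z}\lambda^\top H_0z-\lambda^\top f_0,$$

$$v^{(t)}=\inf\{y:\ \mathcal L_t(\lambda,y)\le0\text{ for all }\lambda\}.$$

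Each term of the sum requires at most one linear optimization over a single set $X^i(y)$. The remaining minimization is one knapsack problem. These are the same types of subproblem as for $v_2^{LD}$.

Let $P_t(y)$ be the set of pairs $(u^{\emptyset,0},z)$ arising from solutions of (4) with $z\in\operatorname{conv}Z$ and $\xi^e\in\operatorname{conv}\Xi^e(y)$ for all $e$. Every $(x,z)\in P_t(y)$ has $c^\top x\le y$, and $P_t(y)$ grows with $y$.

**Proposition 1** *The set $P_t(y)$ contains every feasible pair of (1) with $c^\top x\le y$. Moreover, $v^{(t)}=\inf\{y:P_t(y)\ne\emptyset\}$ and $v^{(t)}\le v^{(t+1)}\le v^*$.*

*Proof* Given a feasible $(x,z)$, put $\xi^{\sigma,i}=(1,x)$ if $\operatorname{val}(z)$ extends $\sigma$, and $\xi^{\sigma,i}=0$ otherwise. This satisfies (4) and the domain constraints.

The values of $\sum_eH_e\xi^e+H_0z-f_0$ over the convexified domains form a compact convex set. By separation, this set contains 0 if and only if $\mathcal L_t(\lambda,y)\le0$ for all $\lambda$. Finally, discarding copies shows that $P_{t+1}(y)\subseteq P_t(y)$. □

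### 3.3 Pseudo-expectations and tests

Let $\zeta$ range over the whole cube $\{0,1\}^V$, and let $\chi_\sigma(\zeta)$ indicate that $\zeta$ extends $\sigma$. Consider the span of the products $\chi_\sigma\ell$, where $\sigma$ has order $t$ and $\ell$ is an affine function on $\mathbb R^n$. For a fixed $y$, a linear functional $E$ on this span is a *pseudo-expectation of order $t$* if $E[1]=1$ and, for every such $\sigma$,

$$E[\chi_\sigma\ell]=\mu_\sigma\,\ell(x_\sigma)\quad\text{for all affine }\ell,\tag{5}$$

with $\mu_\sigma\ge0$. We further require that, if $\mu_\sigma>0$, then $\sigma$ is not void and $x_\sigma\in C^i(y)$ for every $i$ enforced by $\sigma$. For $t\ge1$, the *mean* of $E$ is $(x_\emptyset,(E[\zeta_i])_{i\in\mathcal N})$.

Every point of $P_t(y)$ is the mean of a pseudo-expectation of order $t$. To construct it, write $\xi^{\sigma,0}=\mu_\sigma(1,x_\sigma)$. The functions $\chi_\sigma$ of the patterns that assign only ones are distinct multilinear monomials, so they are linearly independent. Define $E$ on them by (5). Since $\chi_{\sigma\cup[v\to0]}=\chi_\sigma-\chi_{\sigma\cup[v\to1]}$, constraint (4b) and induction on the number of zeros give (5) for all patterns of order $t$. The other requirements follow from (4a), (4c) and the domains.

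A product $\chi_\sigma\chi_\rho$ is either 0 or $\chi_{\sigma\cup\rho}$, and every extension of a void pattern is void. Thus, if $\sigma$ has order $s\le t$ and $\mu_\sigma>0$, then $E_\sigma[f]=E[\chi_\sigma f]/\mu_\sigma$ is a pseudo-expectation of order $t-s$.

A *partition* is a set $\Pi$ of patterns of order 1 with $\sum_{\sigma\in\Pi}\chi_\sigma=1$. If a deterministic search reads coordinates of $\zeta$ adaptively and each run stays within two routes, then the final patterns of its runs form a partition.

A *test* for $T\subseteq\mathcal N$ is a function $\tau=\sum_{\sigma\in\Pi'}\chi_\sigma$, where $\Pi'$ is a subset of a partition and each member of $\Pi'$ is void or enforces a scenario of $T$.

**Proposition 2** (after [16,13]) *If $\sum_{i\in I}p_i>\epsilon$, there is a partition each of whose members lies on one route and is void or enforces a scenario of $I$. In particular, the constant 1 is a test for $I$.*

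*Proof* Let $\bar z\in\{0,1\}^N$ vanish exactly on $I$, and put $\bar\zeta=\operatorname{val}(\bar z)$. Some $v\in O$ has $\bar\zeta_v=0$. Read $\zeta_v$, and stop with a void pattern if it is 0.

At a gate $v$ with $\zeta_v>\bar\zeta_v$, read both predecessors, and stop with a void pattern if they contradict $\zeta_v$. Otherwise, by monotonicity, a predecessor $v'$ has $\zeta_{v'}>\bar\zeta_{v'}$, and we move to the first such predecessor. If the search reaches an input $i$, then $\zeta_i=1$ and $i\in I$. □

Given $E$ and any numbering of the scenarios, which need not be related to the wiring of the circuit, define

$$m_j=\max\{E[\tau]:\ \tau\text{ is a test for }[j]\}.$$

The function $\zeta_j$ is a test for $[j]$. Together with Proposition 2, this gives

$$0=m_0\le m_1\le\dots\le m_{k+1}=1,\qquad m_j\ge E[\zeta_j].\tag{6}$$

## 4 Strength of the dual bounds

### 4.1 Comparing $v^{(t)}$ and $v_2^{LD}$

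**Theorem 1** *For every CCSP (1) and every $t\ge1$, we have $v_2^{LD}\le v^{(t)}\le v^*$.*

*Proof* Let $(x,z)\in P_t(y)$. Constraint (4b) with $\sigma=\emptyset$ and $v=i$, together with (4a) and (4c), gives (2). Hence $v_2^{LD}\le y$. Now apply Proposition 1. □

### 4.2 Comparing $v^{(t)}$ and $v^{ST}$

A star inequality can have $k$ terms, whereas a pseudo-expectation of order $t$ can be conditioned on only $t$ tests. We bridge this difference by a binary search with random pivots. The cancellation in (8) is of the kind used in the analysis of randomized quicksort [4].

**Proposition 3** *Let $E$ be a pseudo-expectation of order $t\ge2$ with mean $(x,z)$. For every direction $\alpha$,*

$$\alpha^\top x\ge h_{k+1}+\sum_{j=1}^k(h_j-h_{j+1})(m_j-\delta_t)_+.\tag{7}$$

*Proof* Put $w_j=h_j-h_{j+1}$ and $\ell(u)=\alpha^\top u$. Let $\tau_j$ be a test for $[j]$ with $E[\tau_j]=m_j$. For $1\le a\le b\le k+1$, define

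$$W_{a,b}=h_a-h_b,\qquad G_{a,b}=\ell-h_b-\sum_{a\le j<b}w_j\tau_j.$$

For $a\le r<b$ we have

$$G_{a,r}-G_{a,b}=-\sum_{r\le j<b}w_j(1-\tau_j),\qquad G_{r+1,b}-G_{a,b}=\sum_{a\le j\le r}w_j\tau_j.$$

Multiply the first identity by $w_r\tau_r$ and the second by $w_r(1-\tau_r)$, add them, and sum over $r$. The two double sums cancel after exchanging $r$ and $j$. Therefore

$$W_{a,b}\,G_{a,b}=\sum_{a\le r<b}w_r\big(\tau_rG_{a,r}+(1-\tau_r)G_{r+1,b}\big).\tag{8}$$

We claim the following for $0\le s\le t-2$ and all $a\le b$. If $\sigma$ has order $t-1-s$ and is void or enforces a scenario of $[b]$, then

$$E[\chi_\sigma G_{a,b}]\ge-(3/4)^s\,W_{a,b}\,\mu_\sigma.\tag{9}$$

By (5), $E[\chi_\sigma(\ell-h_b)]\ge0$ and $E[\chi_\sigma\tau_j]\le\mu_\sigma$. This proves (9) when $s=0$ or $W_{a,b}=0$.

Now let $s\ge1$ and $W=W_{a,b}>0$. The functions $\chi_\sigma\tau_r$ and $\chi_\sigma(1-\tau_r)$ are sums of indicators of patterns of order $t-s$, whose masses total $\mu_\sigma$. The patterns of the first sum are void or enforce a scenario of $[r]$. Those of the second extend $\sigma$. Hence (8) and the claim for $s-1$ give

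$$W\,E[\chi_\sigma G_{a,b}]\ge-(3/4)^{s-1}\mu_\sigma\sum_{a\le r<b}w_r\max\{W_{a,r},W_{r+1,b}\}.$$

The intervals $[W_{a,r},W_{a,r+1}]$ have lengths $w_r$ and tile $[0,W]$. For $u$ in the $r$th interval, $W_{a,r}\le u$ and $W_{r+1,b}\le W-u$. So the last sum is at most $\int_0^W\max\{u,W-u\}\,du=3W^2/4$, which proves (9).

Take $s=t-2$ and $b=k+1$, and sum (9) over the partition of Proposition 2 for $I=[k+1]$. This yields $\alpha^\top x\ge h_{k+1}+\sum_{j=a}^kw_j(m_j-\delta_t)$. By (6), choosing the least $a$ with $m_a\ge\delta_t$ gives (7). □

**Theorem 2** *For arbitrary probabilities, let $t\ge2$ and $(x,z)\in P_t(y)$, and put $z'_i=(z_i-\delta_t)_+$. Then $(x,z')$ satisfies every star inequality of every direction. Consequently*

$$v^{(t)}\ge v^{ST}(\epsilon+\delta_t).$$

*Proof* By (6), $(m_j-\delta_t)_+\ge z'_{j_l}$ whenever $j_l\le j<j_{l+1}$. Hence (7) implies (3) for $(x,z')$. Also $\sum_ip_iz'_i\ge1-\epsilon-\delta_t$. Thus $v^{ST}(\epsilon+\delta_t)\le c^\top x\le y$. Let $y$ decrease to $v^{(t)}$. □

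### 4.3 Comparing $v^{(t)}$ and $v^{MX}$

Let (1) be equiprobable, and let $I$ be a set of $k$ scenarios. A point of $Z$ enforces at least as many scenarios inside $I$ as it drops outside $I$. We show that the sorting network matches the dropped scenarios to enforced ones, and that a matched pair can be found from either end by reading the same two routes.

**Proposition 4** *Let (1) be equiprobable and $|I|=k$. There are partitions $\Pi_1,\dots,\Pi_N$ and sets $\mathcal B_{ji}$ of patterns that enforce $i$, for $j\notin I$ and $i\in I$, with the following properties.*

*(i) For $j\notin I$, the partition $\Pi_j$ is the disjoint union of $\{[j\to1]\}$, the sets $\mathcal B_{ji}$ with $i\in I$, and a set of void patterns.*

*(ii) For $i\in I$, the set $\{[i\to0]\}$ and the sets $\mathcal B_{ji}$ with $j\notin I$ are disjoint subsets of $\Pi_i$.*

*Proof* Let $\bar z\in\{0,1\}^N$ vanish exactly on $I$, and put $\bar\zeta=\operatorname{val}(\bar z)$. The terminals with $\bar\zeta_v=1$ are exactly those of $O$. For $\zeta\in\{0,1\}^V$, call $\zeta_v-\bar\zeta_v$ the *sign* of $v$.

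Consider a comparator with predecessors $a,b$, listed in a fixed order. The values $\zeta_a,\zeta_b$ imply values, and hence signs, for its two gates. The two implied signs have the same sum as the signs of $a$ and $b$. We define *links*, depending only on $\zeta_a$ and $\zeta_b$, as follows.

- Suppose exactly one of $a,b$ has a nonzero sign. By monotonicity, exactly one gate has a nonzero implied sign, and it is the same sign. Link these two nodes.
- Suppose $a,b$ have the same nonzero sign. Then both implied signs equal it. Link $a$ to the AND gate and $b$ to the OR gate.
- Suppose $a,b$ have opposite nonzero signs. Then $(\zeta_a,\zeta_b)=(\bar\zeta_b,\bar\zeta_a)$, so both implied signs are zero. Link $a$ to $b$.

Within the comparator, each predecessor with a nonzero sign and each gate with a nonzero implied sign has exactly one link.

The search from an input $l$ reads $\zeta_l$ and stops if its sign is zero. Otherwise it runs in two phases.

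*Forward phase.* At a terminal, stop. At any other node, read the other predecessor of the comparator that the node feeds. If the current node is linked to that predecessor, move there and begin the backward phase. If it is linked to a gate, read the gate. Stop if its value is not the implied one, and otherwise move to it.

*Backward phase.* At an input, stop *successfully*. At a gate, read its predecessors. Stop if the value of the gate is not the implied one, and otherwise move to the linked predecessor.

Each phase stays within one route, so the final patterns form a partition $\Pi_l$.

Let $j\notin I$. The search from $j$ stops at once exactly when $\zeta_j=1$. Otherwise its forward phase visits nodes of sign $-1$. A terminal of sign $-1$ lies in $O$ and has value 0. Hence all remaining unsuccessful runs end in void patterns. A successful run returns along nodes of sign $+1$, so it ends at an input $i\in I$ with $\zeta_i=1$. Let $\mathcal B_{ji}$ consist of the final patterns of the successful runs that end at $i$. This proves (i).

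Suppose the search from $j$ succeeds at $i$ on $\zeta$. Links are symmetric, and each node feeds at most one comparator. So the search from $i$ on $\zeta$ visits the same nodes in reverse order and succeeds at $j$. Both runs read exactly the visited nodes and the predecessors of the visited gates, and thus have the same final pattern. It follows that $\mathcal B_{ji}\subseteq\Pi_i$. These sets are disjoint for different $j$, because a member of $\Pi_i$ determines where its run ends. Finally, the search from $i$ stops at once when $\zeta_i=0$. This proves (ii). □

For $0\le j\le k$, let $Z_j=\{z\in Z:z_1=\dots=z_j=0\}$. These are the pieces of the usual disjunction for a mixing set [18]. The next result shows that the numbers $m_j$ provide valid weights for this disjunction.

**Proposition 5** *Let (1) be equiprobable, and let $E$ be a pseudo-expectation of order at least 1 with mean $(x,z)$. For any numbering of the scenarios, with $\theta_j=m_{j+1}-m_j$,*

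$$z\in\sum_{j=0}^k\theta_j\operatorname{conv}Z_j.$$

*Proof* For a set $I$ of size $k$, put $\beta_{ji}=\sum_{\sigma\in\mathcal B_{ji}}\mu_\sigma$. Proposition 4 gives

$$\sum_{i\in I}\beta_{ji}=1-z_j\quad(j\notin I),\qquad\sum_{j\notin I}\beta_{ji}\le z_i\quad(i\in I).\tag{10}$$

Summing these relations shows that $\sum_{i\in\mathcal N}(1-z_i)\le k$.

Let $g_j(\pi)=\min\{\pi^\top z':z'\in Z_j\}$. By separation, it suffices to prove

$$\pi^\top z\ge\sum_{j=0}^k\theta_jg_j(\pi)\qquad\forall\pi\in\mathbb R^N.\tag{11}$$

A minimizer for $g_j(\pi)$ vanishes on $[j]$ and on the largest positive entries of $\pi$ outside $[j]$, up to $k-j$ of them. Hence all the $g_j$ are linear on each closed cone obtained by fixing the order and the signs of the entries of $\pi$. Such a cone is generated by vectors $\pm\mathbf 1_J$ with $J\subseteq\mathcal N$. It is enough to check (11) for these vectors.

For $\pi=-\mathbf 1_J$ we have $g_j=-|J\setminus[j]|$. The right side of (11) is then $-\sum_{i\in J}m_{\min\{i,k+1\}}$, and (11) follows from (6).

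For $\pi=\mathbf 1_J$ we have $g_j=(|J\cup[j]|-k)_+$. Summation by parts turns the right side of (11) into

$$g_0+\sum_{j=1}^k(g_j-g_{j-1})(1-m_j).\tag{12}$$

If $|J|\ge k$, then (12) equals

$$|J|-k+\sum_{j\in[k]\setminus J}(1-m_j)\le|J|-k+\sum_{j\notin J}(1-z_j)\le\sum_{i\in J}z_i.$$

If $|J|<k$, choose $r\le k$ such that $I=J\cup[r]$ has exactly $k$ elements. Then (12) equals $\sum_{j\in[k]\setminus I}(1-m_j)$. Fix $j\in[k]\setminus I$, so that $j>r$. Remove from $\Pi_j$ the sets $\mathcal B_{ji}$ with $i\in J$. Each remaining pattern is void, enforces $j$, or enforces a scenario of $[r]$. These patterns form a test for $[j]$, and so $1-m_j\le\sum_{i\in J}\beta_{ji}$. Summing over $j$ and using (10) bounds (12) by $\sum_{i\in J}z_i$. □

**Theorem 3** *Let (1) be equiprobable and $t\ge2$.*

*(a) Every $(x,z)\in P_t(y)$ satisfies*

$$\big(\alpha^\top x+\delta_t(h_1-h_{k+1}),\ z\big)\in\operatorname{conv}M(\alpha)\qquad\text{for all }\alpha\in\mathbb R^n.$$

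*(b) Suppose that some $x^0$ lies in $\operatorname{conv}X^i$ for every $i$. With $\bar v=c^\top x^0$ and $\eta=\min\{k/N,1/2\}$,*

$$\bar v-v^{(t)}\le\Big(1+\frac{\delta_t}{\eta}\Big)\big(\bar v-v^{MX}\big).$$

*Proof* Fix $\alpha$ and put $\Delta=h_1-h_{k+1}$. Proposition 3 gives

$$\alpha^\top x+\delta_t\Delta\ge h_{k+1}+\sum_{j=1}^k(h_j-h_{j+1})m_j=\sum_{j=0}^k\theta_jh_{j+1}.$$

We have $\{h_{j+1}\}\times Z_j\subseteq M(\alpha)$, and $M(\alpha)$ is closed under increasing its first coordinate. So Proposition 5 proves (a).

For (b), let $z^0=(1-\eta)\mathbf 1$. Write $z^0=\eta z^1+(1-\eta)z^2$, where $z^1$ is 0 on $[k]$ and 1 elsewhere, and $z^2$ is 1 on $[k]$ and $(1-2\eta)/(1-\eta)$ elsewhere. The choice of $\eta$ gives $z^2\in[0,1]^N$ and $\sum_i(1-z^2_i)\le k$, so $z^2\in\operatorname{conv}Z$. Thus $(h_{k+1},z^1)$ and $(h_1,z^2)$ lie in $\operatorname{conv}M(\alpha)$. Since $\alpha^\top x^0\ge h_1$, so does $(\alpha^\top x^0-\eta\Delta,z^0)$.

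Average this point and the point in (a) with weights $\delta_t/(\eta+\delta_t)$ and $\eta/(\eta+\delta_t)$. The terms in $\Delta$ cancel. Hence the pair

$$\frac{\eta\,(x,z)+\delta_t\,(x^0,z^0)}{\eta+\delta_t},$$

which does not depend on $\alpha$, is feasible in the definition of $v^{MX}$. Therefore $(\eta+\delta_t)v^{MX}\le\eta y+\delta_t\bar v$. Let $y$ decrease to $v^{(t)}$ and rearrange. □

For packing problems, such as the multidimensional knapsack instances of [3], one may take $x^0=0$. Part (b) then reads $|v^{(t)}|\le(1+\delta_t/\eta)\,|v^{MX}|$.

### 4.4 Comparing $v^{(t)}$ and $v^*$

Proposition 5 also allows us to round a point of $P_t(y)$ in all directions together. The variance argument below follows the conditioning method of [7], and rates of order $t^{-1/2}$ are familiar from dimension-free Helly theorems [2]. What Proposition 5 adds is that both the vector $z$ and the cardinality constraint are preserved exactly.

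**Theorem 4** *Let (1) be equiprobable, $t\ge1$ and $(x,z)\in P_t(y)$. Let $B$ be a matrix such that $BS$ lies in a Euclidean ball of radius $R$. There is a finitely supported random pair $(\hat x,\hat z)\in C^0(y)\times Z$ with mean $(x,z)$ such that*

$$\mathbb E\Big[\max_{i:\hat z_i=1}\operatorname{dist}\big(B\hat x,\ B\operatorname{conv}X^i\big)\Big]\le\frac{2R}{\sqrt t}.$$

*Proof* Let $E$ have order $t$ and mean $(x,z)$. We draw patterns $\sigma_0=\emptyset,\sigma_1,\dots,\sigma_t$ of positive mass, with $\sigma_r$ of order $r$.

Given $\sigma=\sigma_r$ with $r<t$, number the scenarios so that the distances $\gamma_i=\operatorname{dist}(Bx_\sigma,B\operatorname{conv}X^i)$ are nonincreasing. Compute the $m_j$ for $E_\sigma$, and put $\kappa_r=\max_{1\le j\le k+1}m_j\gamma_j^2$. Choose an index $j$ and a test that attain this maximum. Draw $\rho$ from the partition of that test with probability $E_\sigma[\chi_\rho]$, and set $\sigma_{r+1}=\sigma\cup\rho$.

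By linearity, $(x_{\sigma_r})_{r\le t}$ is a martingale, and so is $(E_{\sigma_r}[\zeta_i])_{r<t}$ for every scenario $i$. With conditional probability at least $m_j$, the pattern $\rho$ enforces a scenario of $[j]$. In that event $\|Bx_{\sigma_{r+1}}-Bx_{\sigma_r}\|\ge\gamma_j$. Martingale increments are orthogonal, so

$$\sum_{r<t}\mathbb E\,\kappa_r\le\mathbb E\|Bx_{\sigma_t}-Bx\|^2\le R^2.$$

Fix $r<t$ with $\mathbb E\,\kappa_r\le R^2/t$, and put $\hat x=x_{\sigma_r}$. Apply Proposition 5 to $E_{\sigma_r}$: draw an index $j$ with probability $\theta_j$ and then $\hat z\in Z_j$, so that $\hat z_i$ has conditional mean $E_{\sigma_r}[\zeta_i]$. The pair $(\hat x,\hat z)$ has mean $(x,z)$.

Let $D$ be the maximum in the statement. Then $D\le\gamma_{j+1}$. For $u>0$, let $l$ be the number of indices $i\le k+1$ with $\gamma_i>u$. The event $D>u$ requires $j<l$, which has conditional probability $m_l\le\min\{1,\kappa_r/u^2\}$. Integrating over $u$ gives $\mathbb E[D\mid\sigma_r]\le2\sqrt{\kappa_r}$. Jensen's inequality completes the proof. □

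Suppose in addition that $S$ and the $X^i$ are convex, and take $B$ to be the identity. Let $v^*(\gamma)$ be the value of (1) when each $X^i$ is replaced by the points of $S$ within distance $\gamma$ of it. Some realization has $D\le2R/\sqrt t$, and therefore

$$v^*(2R/\sqrt t)\le v^{(t)}\le v^*.$$

Theorem 4 also covers inequalities that couple several mixing sets, a topic studied in [17,18,25]. Let $B$ have rows $\alpha_1,\dots,\alpha_q$, each varying by at most 1 over $S$. We may take $R=\sqrt q/2$. The pair $(B\hat x+D\mathbf 1,\hat z)$ belongs to the joint set $\{(s,z):(s_l,z)\in M(\alpha_l)\ \forall l\}$. Hence $(Bx+\sqrt{q/t}\,\mathbf 1,z)$ lies in the convex hull of that set.

### 4.5 Bound comparison summary

Every $v^{(t)}$ is at least $v_2^{LD}$, and the losses in Theorems 2 and 3 decrease geometrically in $t$. The first example shows that the gain over $v_2^{LD}$ and all quantile cuts can be a factor of order $N$. The second shows that $v^{(1)}$ can be exact when both $v_2^{LD}$ and $v^{MX}$ are trivial.

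*Example 1* Take $N=2k\ge4$ equally likely scenarios, $\epsilon=1/2$, $S=[-1,1]^N$, $X^i=\{x\in[0,1]^N:x_i=1\}$ and $c=\mathbf 1$. Then $v^*=N/2$.

The point $x=(2/N)\mathbf 1$ has cost 2. For $|I|=k+1$ it lies in $\operatorname{conv}\bigcup_{i\in I}X^i=\{x\in[0,1]^N:\sum_{i\in I}x_i\ge1\}$, so it satisfies all quantile cuts. It also satisfies (2) with $z=\mathbf 1/2$ and $y=2$: take any $u\in X^i$ of cost 2, and write $x$ as the midpoint of $u$ and $2x-u$. Thus $v_2^{LD}\le2$.

The inequalities $x_i\ge z_i$ are star inequalities. Theorem 2 therefore gives $v^{(t)}\ge(1/2-\delta_t)N$.

*Example 2* Take $N=4$ equally likely scenarios and $\epsilon=1/2$. Choose pairwise disjoint lines $a_i+\mathbb Rb_i$ in $\mathbb R^3$ with $\|a_i\|\le1$ and $\|b_i\|=1$, such that any three of the $b_i$ are linearly independent. By compactness there is $\kappa>0$ such that, for each $g\in\mathbb R^3$, at least two indices satisfy $|g^\top b_i|\ge\kappa\|g\|$. Put

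$$Y^i=a_i+[-2/\kappa,2/\kappa]\,b_i,\qquad X^i=\{((1-s)w,s):\ w\in Y^i,\ s\in[0,1]\}.$$

Let $S=[-1-2/\kappa,1+2/\kappa]^3\times[0,1]$, and minimize $s$. Any two of the triangles $X^i$ meet only in $(0,1)$, so $v^*=1$.

Take $x=0$ and $z=\mathbf 1/2$. Condition (2) holds for $y=0$, because $x$ is the midpoint of $(a_i,0)$ and $(-a_i,0)$. For a direction $\alpha=(g,g_0)$, all $h_i$ are at most $\|g\|$, and some pair $J$ of scenarios has $h_i\le-\|g\|$. So $(0,z)$ is the midpoint of the points $(-\|g\|,\mathbf 1_J)$ and $(\|g\|,\mathbf 1-\mathbf 1_J)$ of $M(\alpha)$. Hence $v_2^{LD}=v^{MX}=0$.

Now suppose $P_1(y)\ne\emptyset$. Proposition 2 with $I=\mathcal N$ gives a pattern of positive mass on one route that enforces some $i$. Refining it by the partition for $I=\mathcal N\setminus\{i\}$ gives a pattern of order 1 and positive mass that enforces two scenarios. By (5), $y\ge1$. Thus $v^{(1)}=1$.

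## 5 Primal formulations and their size

### 5.1 Chance-constrained linear programs

Suppose that $X^i=\{x:A^ix\le b^i\}$ is a rational polytope for $0\le i\le N$. If $\sigma$ is not void, then

$$\operatorname{conv}\Xi^{\sigma,i}(y)=\{(\mu,u):\ 0\le\mu\le1,\ A^iu\le\mu b^i,\ c^\top u\le\mu y\}.\tag{13}$$

Indeed, $\mu=0$ forces $u=0$ because $X^i$ is nonempty and bounded, and for $\mu>0$ the inequalities say that $u/\mu\in X^i(y)$. The last inequality is omitted when $y=\infty$. In the equiprobable case, $\operatorname{conv}Z=\{z\in[0,1]^N:\sum_iz_i\ge N-k\}$.

**Corollary 1** *For an equiprobable chance-constrained linear program with rational data, $P_t(y)$ has a linear formulation with $N^{O(t)}$ copies of the scenario constraints and no big-M coefficients. The bound $v^{(t)}$ can be computed within $2^{-b}$ in time polynomial in $N^t$, $b$ and the input size.*

*Proof* The formulation consists of (4), (13), $\xi^{\sigma,i}=0$ for void $\sigma$, and the description of $\operatorname{conv}Z$. By Proposition 1, it suffices to bisect on $y$ between the minimum and the maximum of $c^\top x$ over $S$. □

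The single linear program $\min\{c^\top x:(x,z)\in P_t(\infty)\}$ needs no bisection. Its value obeys the estimates for $v^{(t)}$ in Theorems 2 and 3, by the same proofs applied to an optimal pair.

### 5.2 A lower bound on the number of copies

Fix $N$ and $k$ in the equiprobable case. A *copy scheme* of size $L$ is a list of $L$ functions $a_e:Z\to\mathbb R_+$ with labels $i(e)\in\{0\}\cup\mathcal N$, such that $a_e(z)=0$ whenever $i(e)\ne0$ and $z_{i(e)}=0$. Copy $e$ represents $a_e(z)(1,x)$. The scheme does not depend on the sets $X^i$.

The *relaxation* of the scheme consists of the pairs $(\sum_{z\in Z}\omega_z,\sum_{z\in Z}\nu_zz)$, where $\nu$ is a probability vector on $Z$, each $\omega_z\in\mathbb R^n$, and

$$\sum_{z\in Z}a_e(z)\,(\nu_z,\omega_z)\in\operatorname{cone}\big(\{1\}\times\operatorname{conv}X^{i(e)}\big)\qquad\forall e.\tag{14}$$

This definition grants all linear identities among the functions $a_e$ as nonanticipativity constraints, and counts only the copies. For the functions $z_i$ and $1-z_i$, the relaxation is contained in the primal formulation (20) of [3]. For the functions $\chi_\sigma(\operatorname{val}(z))$, it is contained in $P_t(\infty)$.

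The proof below uses the method of Chan, Lee, Raghavendra and Steurer [10], which hides a small instance among coordinates on which the given functions hardly depend.

**Theorem 5** *Let $0<\delta\le1/4$ and $q=\lfloor\log_4(1/\delta)\rfloor$. There is $k_0(\delta)$ such that the following holds for $N>k\ge k_0(\delta)$. Suppose that, on every instance with $S=[0,1]$ and $X^i=[h_i,1]$, the relaxation of a copy scheme violates no star inequality of the direction $\alpha=1$ by more than $\delta$. Then the scheme has size $L>k^{q/4}$.*

*Proof* Suppose that $L\le k^{q/4}$, with $q$ fixed and $k$ large.

(i) *Choice of the hidden set.* Consider the cube $\{0,1\}^k\times\{1\}^{N-k}\subseteq Z$ with the uniform measure. Rescale each $a_e$ that is nonzero on the cube to have maximum 1 there. This does not change the relaxation. Functions that vanish on the cube contribute nothing to the averages below and are omitted from them. Let $\bar a_e$ be the mean of $a_e$, and call $e$ *heavy* if $\bar a_e\ge k^{-q}$.

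Bonami's inequality [21, Chap. 9] states that the Fourier coefficients of a function $f$ on the cube satisfy $\sum_A\rho^{|A|}\hat f(A)^2\le\|f\|_{1+\rho}^2$ for $0\le\rho\le1$. For $f=a_e$, the right side is at most $\bar a_e^{\,2/(1+\rho)}\le\bar a_e^{\,2-2\rho}$. Taking $\rho=1/\ln k$, we obtain for heavy $e$

$$\sum_{|A|\le q}\hat a_e(A)^2\le(8\ln k)^q\,\bar a_e^{\,2}.$$

Let $J_e$ be the union of the sets $A$ with $|A|\le q$ and $|\hat a_e(A)|>2^{-q-4}\bar a_e$. Then $|J_e|\le q\,4^{q+4}(8\ln k)^q$.

A uniformly random $q$-subset $T$ of $[k]$ has $|T\cap J_e|>q/4$ with probability at most $2^q(|J_e|/k)^{\lfloor q/4\rfloor+1}$. The sum of these probabilities over the heavy $e$ tends to 0 as $k$ grows. Fix $T$ with $|T\cap J_e|\le q/4$ for every heavy $e$.

Let $\bar a_e^{\,0}$ be the mean of $a_e$ given that $z$ vanishes on $T$. For $j\in T$, let $\bar a_e^{\,j}$ be its mean given that $j$ is the only element of $T$ with $z_j=1$. If $e$ is heavy and $j\in T\setminus J_e$, then

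$$|\bar a_e^{\,0}-\bar a_e^{\,j}|\le2\sum_{A\subseteq T,\ A\ni j}|\hat a_e(A)|\le\bar a_e/16.$$

Since all these means are nonnegative,

$$\frac1q\sum_{j\in T}\bar a_e^{\,j}\ge\frac34\,\bar a_e^{\,0}-\frac1{16}\,\bar a_e\qquad\text{for heavy }e.\tag{15}$$

(ii) *The instance.* Give the scenarios of $T$ the values $h_j=1,4^{-1},\dots,4^{1-q}$, all of which are at least $4\delta$. Let all other $h_i$, including $h_0$, be 0. By the star inequality on $T$, the relaxation satisfies $x\ge\psi(z)-\delta$, where $\psi(z)=\frac34\sum_{j\in T}h_jz_j$.

The relaxation is a feasible linear system in $(\nu,\omega)$, with $\omega$ free. Linear programming duality gives affine functions $\ell_e$, nonnegative on $[h_{i(e)},1]$, and numbers $\varphi(z)\ge\psi(z)-\delta$ such that

$$\sum_ea_e(z)\,\ell_e(x)=x-\varphi(z)\qquad\forall x\in\mathbb R,\ z\in Z.\tag{16}$$

Put $b_e=\ell_e(1)\ge0$ if $i(e)\notin T$, and $b_e=0$ otherwise. The function $F=\sum_eb_ea_e$ has three properties.

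- Taking $x=1$ in (16) gives $F\le1+\delta\le2$. Hence $b_e\le2$ whenever $a_e$ is nonzero on the cube, and $\sum_eb_e\bar a_e\le2$.
- If $z$ vanishes on $T$, only labels outside $T$ contribute to (16). Comparing $x=1$ with $x=0$ gives $F(z)=1+\sum_ea_e(z)\ell_e(0)\ge1$.
- Suppose $j$ is the only element of $T$ with $z_j=1$. All terms of (16) are nonnegative at $x=h_j$, and $\ell_e(h_j)\ge h_j\ell_e(1)$ when $i(e)\notin T$. Thus $h_jF(z)\le h_j/4+\delta$, so $F(z)\le1/2$.

(iii) *Contradiction.* We have $\sum_eb_e\bar a_e^{\,0}\ge1$. The copies that are not heavy contribute at most $2^{q+1}Lk^{-q}=o(1)$ to this sum. Multiply (15) by $b_e$ and sum over the heavy $e$. This gives

$$\frac12\ge\frac34\,(1-o(1))-\frac18,$$

which is false for large $k$. □

By Theorem 3, a scheme of size $N^{O(\log(1/\delta))}$ reaches accuracy $\delta$ for all inequalities of all mixing sets. For fixed $\epsilon$ we have $k=\Theta(N)$, so Theorem 5 shows that the best exponent is $\Theta(\log(1/\delta))$. In particular, no copy scheme of polynomial size implies all star inequalities exactly.

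## 6 Conclusion

Indexing the copies of the decision vector by local states of a circuit strengthens the nonanticipative duals of [3] and keeps their subproblems. For equally likely scenarios, the resulting relaxation approximates the convex hulls of the mixing sets of all directions. At a fixed risk level, the exponent of its size has the optimal order among copy schemes.

The results have three limitations. The constants inherited from [5] are large, and we make no computational claim. Theorem 5 concerns the inequalities implied by schemes that ignore the scenario data, so it does not rule out faster algorithms that adapt to the data or only compute a bound. For unequal probabilities we treat the star inequalities only, and the full mixing set with a general knapsack constraint is not covered.
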